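\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\mincut}{mincut}
\DeclareMathOperator{\DC}{DC}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cl}{cl}
\newcommand{\CB}{C_{\mathrm{BHS}}}
\newcommand{\CS}{C_{\mathrm{SHS}}}
\newcommand{\CD}{C_{\mathrm{DHS}}}
\newcommand{\ab}{\bar{\alpha}}

\title{Locally Repairable Regenerating Codes: The Unbounded Cost of Stationary Repair and a Complete Test for Indifference to Helper Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A locally repairable regenerating code stores a file on $n$ nodes so that any $k$ of them can recover it, and it repairs a failed node from $d$ helpers while up to $r$ other nodes are unavailable. Ahmad and Wang found two tuples $(n,k,d,r)$ for which dynamic helper selection (DHS) protects a larger file than every stationary helper selection (SHS) scheme, by a factor of at most $4/3$. They also gave a partial test for deciding when helper selection improves on choosing the helpers blindly.

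This work shows that the gain of DHS over SHS is unbounded. Fix $d\geq2$, and let both $k$ and the number of available nodes be at least a fixed fraction of $n$. At every storage-bandwidth point, the gain is then at least of order $r^{1/(d-1)}/\log r$ as $r$ grows. When $d(r+1)<n$, it is at most of order $r^{1/(d-1)}\log r$. In particular, with $d=2$ and half of the nodes unavailable, DHS protects $\Theta(n)$ packets and SHS only $O(\log n)$. This work also completes the test of Ahmad and Wang for all $(n,k,d,r)$, and it lists all tuples with $r=1$ for which only DHS improves on blind selection. Finally, it determines the optimal tradeoff curve when $d\geq2$ is fixed, a fixed fraction of the nodes is available, $k\leq r+2$, and $k$ is at most a small multiple of $\log n$.
\end{abstract}

\section{Introduction}

\begin{table*}[t]
\caption{Comparison of the results of Ahmad and Wang with the results of this work.}
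\centering
\begin{tabular}{|p{4.2cm}||p{5.2cm}|p{7cm}|}
\hline
 & Ahmad and Wang \cite{aw} & This work\\
\hline\hline
Gain of DHS over SHS & Two tuples, with gain at most $4/3$ & $r^{1/(d-1)}$ up to a logarithmic factor, under the hypotheses of Corollary~\ref{cor:gap}\\ \hline
Exact test for indifference & $r=0$, or $r=1$ and $d\leq2$ & All $(n,k,d,r)$ (Proposition~\ref{prop:test})\\ \hline
Tuples where only DHS beats BHS & $(5,3,2,1)$ and $(5,4,2,1)$ & Infinitely many for each $r\geq1$ (Proposition~\ref{prop:family}), and the full list for $r=1$ (Corollary~\ref{cor:r1})\\ \hline
\end{tabular}
\label{tab:compare}
\end{table*}

Regenerating codes (RCs) \cite{dimakis} trade the storage of a node against the traffic needed to replace it. Their tradeoff curve was derived for \emph{blind helper selection} (BHS), in which the code must work with whichever $d$ helpers it is given. Locally repairable codes (LRCs) \cite{gopalan} instead rely on a few helpers that are fixed in advance. Locally repairable regenerating codes (LRRCs) \cite{awpart1,hollmann} combine a deliberate choice of helpers with the functional repair and partial downloads of RCs.

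A chosen helper may be unreachable when it is needed. Ahmad and Wang \cite{aw} modeled this by allowing up to $r$ nodes to be unavailable during each repair. They distinguished \emph{stationary helper selection} (SHS), which looks only at the current failure and the current unavailable set, from \emph{dynamic helper selection} (DHS), which may use the whole history. Their main theorem is that SHS can be insufficient: for $(n,k,d,r)=(5,3,2,1)$ and $(5,4,2,1)$, DHS improves on BHS and SHS does not. They also asked which tuples are \emph{indifferent to helper selection}, meaning that no scheme improves on BHS. They gave one sufficient condition for indifference and one for its failure, with a gap between the two.

Two examples on five nodes do not tell us how much is lost by insisting on a stationary scheme. The question matters beyond helper selection, because every exact-repair code can be operated with SHS \cite[Section~V-D]{aw}. We address both this question and the gap in the test. Table~\ref{tab:compare} gives an overview.

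{\bf Contribution~1:} We show that the loss of SHS is unbounded. Fix $d\geq2$ and suppose that a fixed fraction of the nodes is always available. Then a DHS scheme protects a file whose size is within a constant factor of the trivial upper bound, however large $r$ is. The rate of every SHS scheme, on the other hand, tends to zero as $r$ grows. When $k$ is proportional to $n$ and $d(r+1)<n$, we determine the ratio of the two up to a logarithmic factor. The same DHS scheme is exactly optimal when $k\leq r+2$ and $k$ is at most a small multiple of $\log n$.

{\bf Contribution~2:} We decide, for every $(n,k,d,r)$, whether it is indifferent to helper selection. For each $r\geq1$ we give infinitely many tuples for which DHS improves on BHS and SHS does not, and for $r=1$ we find all of them. They include the four tuples singled out as unresolved in \cite[Corollary~1]{aw}.

Sections~\ref{sec:problem} and~\ref{sec:ifg} set up the model and the cut bounds, and Section~\ref{sec:main} states the results. Contribution~1 is proved in Section~\ref{sec:gap} and Contribution~2 in Section~\ref{sec:test}. Section~\ref{sec:conclusion} lists what remains open.

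\section{Problem Statement}\label{sec:problem}

\subsection{The Parameters of the Network}
We use the model of \cite{aw} and write $[n]=\{1,\dots,n\}$.

{\bf Parameters $n$ and $k$:} At any time there are $n$ active nodes, indexed by $[n]$. Any $k$ of them must determine the file.

{\bf Parameters $d$ and $r$:} In each time slot, one node $F$ fails and a set $U\subseteq[n]\setminus\{F\}$ with $|U|\leq r$ is unavailable. Both are arbitrary. A newcomer contacts $d$ helpers outside $U\cup\{F\}$ and takes over the index $F$. We always assume
\begin{align*}
1\leq k\leq n-1,\quad r\geq0,\quad 1\leq d\leq n-1-r.
\end{align*}
We write $m=n-d-r$. When $|U|=r$, there are $d+m-1$ available nodes, and the newcomer skips $m-1$ of them.

{\bf Parameters $\alpha$, $\beta$, and $\mathcal M$:} Each node stores $\alpha>0$, each helper sends $\beta>0$, and the file has size $\mathcal M$. A newcomer holds at most $\ab=\min(\alpha,d\beta)$ units of information.

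\subsection{Classes of Helper Selection Schemes}
{\bf DHS:} The helpers at time $\tau$ are a function of the whole history $(F_1,U_1),\dots,(F_\tau,U_\tau)$.

{\bf SHS:} The helpers are $D(F_\tau,U_\tau)$ for one fixed function $D$. We call the sets $D(i,U)$, as $U$ varies, the \emph{helper sets of $i$}.

{\bf BHS:} Any $d$ available nodes may turn out to be the helpers.

\subsection{Related Results and Techniques}
For $r=0$, the test for indifference was completed in \cite{awpart1}, and Hollmann \cite{hollmann} bounded the file size under DHS for $k=n-1$ with $\alpha=\beta$ or $\alpha=d\beta$.

Our upper bound for SHS finds a small set of nodes from which all the others can be rebuilt in turn. This is a standard approach for codes with fixed contents. Katz and Trevisan \cite{kt} used disjoint query sets and random sampling in this way. Tamo, Barg, and Frolov \cite{tbf} proved that $u$ disjoint recovering sets of size $d$ force the rate to be $O(u^{-1/d})$. The closest result is that of Bhattacharyya, Gopi, and Tal \cite[Claim~3.6]{bgt}, who find such a set of size $O((n/u)^4\log n)$ when $d=2$. It already implies the order of our upper bound when $d=2$ and $r$ is proportional to $n$. For binary linear locally correctable codes, the exponent $1/(d-1)$ appears in \cite{is}. Our proof covers all $d\geq2$ and all $r$, and it merges classes of nodes as in Bor\r{u}vka's spanning tree algorithm.

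Our lower bounds use the known principle that a random graph has no small dense subgraph and hence no small contagious set; see, e.g., \cite{cfkr}. What makes this principle usable for large $r$ is that a newcomer need not occupy the vertex of the node it replaces.

\section{Information Flow Graphs and Two Cut Lemmas}\label{sec:ifg}
An information flow graph (IFG) \cite{dimakis} records one finite history. Each storage node $x$, whether active or failed, is an edge $(x_{\mathrm{in}},x_{\mathrm{out}})$ of capacity $\alpha$. The source $s$ feeds the $n$ initial nodes through edges of infinite capacity. If $y$ is a helper of $x$, there is an edge $(y_{\mathrm{out}},x_{\mathrm{in}})$ of capacity $\beta$. A data collector $t\in\DC(G)$ is joined to the output vertices of $k$ active nodes by edges of infinite capacity.

Let $\mathcal G_A$ be the set of IFGs that a scheme $A$ can produce, and let
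\begin{align*}
C_A=\min_{G\in\mathcal G_A}\ \min_{t\in\DC(G)}\mincut_G(s,t).
\end{align*}
Every code that uses $A$ has $\mathcal M\leq C_A$. Conversely, for integers $\alpha$ and $\beta$, the size $C_A$ is attained for all time by a linear code over one fixed finite field; see Appendix~\ref{app:code}. Let $\CD$ and $\CS$ be the largest values of $C_A$ over all DHS schemes and all SHS schemes, respectively. By \cite{dimakis},
\begin{align}
\CD\geq\CS\geq\CB=\sum_{i=0}^{k-1}\min(\alpha,(d-i)^+\beta).\label{eq:bhs}
\end{align}

\begin{definition}
DHS \emph{beats} BHS for a tuple $(n,k,d,r)$ if $\CD>\CB$ for some $(\alpha,\beta)$, and likewise for SHS. The tuple is \emph{indifferent to helper selection} if DHS does not beat BHS.
\end{definition}

The next two lemmas are versions of the cut analysis in \cite[Lemma~2]{dimakis}. For $0\leq y\leq d$, let $\phi(y)=\min(\alpha,(d-y)\beta)$. This function is concave and nonincreasing, with $\phi(0)=\ab$ and $\phi(d)=0$. Hence
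\begin{align}
\phi(y)\geq(1-y/d)\,\ab.\label{eq:chord}
\end{align}
Let $W$ be a set of storage nodes of an IFG, possibly including failed ones. Let $y_W(x)$ be the number of helpers of $x$ that belong to $W$, which is $0$ for an initial node. Define
\begin{align*}
\val(W)=\sum_{x\in W}\phi(y_W(x)).
\end{align*}
We call $W$ \emph{admissible} if it contains at least $k$ active nodes.

\begin{lemma}\label{lem:cut}
(a) $C_A$ is at least the minimum of $\val(W)$ over all admissible sets $W$ in all $G\in\mathcal G_A$. (b) If such a set $W$ contains no initial node, then $C_A\leq\val(W)$.
\end{lemma}
\begin{IEEEproof}
(a) Given a finite cut, let $W$ consist of the nodes $x$ with $x_{\mathrm{out}}$ on the side of $t$. This set is admissible. For each $x\in W$, either its storage edge is cut, or $x$ is a newcomer and $d-y_W(x)$ of its helper edges are cut. These edges are different for different $x$.

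(b) Join $t$ to $k$ active nodes of $W$. For each $x\in W$, put $x_{\mathrm{out}}$ on the side of $t$, and put $x_{\mathrm{in}}$ there as well if $(d-y_W(x))\beta<\alpha$. This cut has value $\val(W)$.
\end{IEEEproof}

The oldest node of $W$ contributes $\ab$ to $\val(W)$, and no node contributes more. Therefore every scheme satisfies
\begin{align}
\ab\leq C_A\leq k\ab.\label{eq:trivial}
\end{align}

\begin{lemma}\label{lem:first}
Suppose that every storage node has a label, and that nodes which are active at the same time have distinct labels. Let $W$ be admissible and $j\leq k$. Then $W$ contains nodes $x_1,\dots,x_j$ with distinct labels $\ell_1,\dots,\ell_j$ such that the helpers of $x_i$ that lie in $W$ have distinct labels in $\{\ell_1,\dots,\ell_{i-1}\}$.
\end{lemma}
\begin{IEEEproof}
List $W$ from oldest to youngest, with the initial nodes in any order. At least $k$ labels occur. Let $x_i$ be the node at which the $i$-th new label appears. A helper of $x_i$ in $W$ comes earlier in the list, so its label has already appeared. The helpers of $x_i$ were active at the same time, so their labels are distinct.
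\end{IEEEproof}

\section{The Main Results}\label{sec:main}
We consider two questions. Question~1: How much larger than $\CS$ can $\CD$ be? Question~2: For which tuples does DHS beat BHS, and when is it the only class that does? Propositions~\ref{prop:shs} to~\ref{prop:exact} concern the first question, and Propositions~\ref{prop:test} and~\ref{prop:family} concern the second.

Throughout, $\varepsilon\in(0,1)$, and $c_1,\dots,c_4,\kappa$ denote positive constants that depend only on $d$ and $\varepsilon$. All bounds hold for every $(\alpha,\beta)$. We write
\begin{align*}
R=(r+1)^{1/(d-1)},\qquad \Lambda=1+\ln(r+1).
\end{align*}

\begin{proposition}\label{prop:shs}
For every $(n,k,d,r)$ with $d\geq2$,
\begin{align}
\CS\leq14\,\frac{\Lambda}{R}\,n\ab.\label{eq:shs-up}
\end{align}
If, in addition, $k\geq\varepsilon n$ and $d(r+1)<n$, then
\begin{align}
\CS\geq\frac{c_1}{\Lambda R}\,n\ab.\label{eq:shs-low}
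\end{align}
\end{proposition}

\begin{proposition}\label{prop:dhs}
Let $d\geq2$ and $\eta\in(0,1)$. There is a $\delta=\delta(d,\varepsilon,\eta)>0$ such that, whenever $n-1-r\geq\varepsilon n$,
\begin{align}
\CD\geq\Big(1-\frac{1+\eta}{d}\Big)\min(k,\lfloor\delta n\rfloor)\,\ab.\label{eq:dhs-low}
\end{align}
Under the same hypotheses, $c_2k\ab\leq\CD\leq k\ab$.
\end{proposition}

Dividing these bounds gives the answer to Question~1.

\begin{corollary}\label{cor:gap}
If $d\geq2$, $k\geq\varepsilon n$, and $n-1-r\geq\varepsilon n$, then
\begin{align*}
\CD/\CS\geq c_3R/\Lambda.
\end{align*}
If also $d(r+1)<n$, then $\CD/\CS\leq c_4R\Lambda$.
\end{corollary}

For example, take $d=2$, $\alpha=\beta=1$, and $k=r=\lfloor n/2\rfloor$. Then $\CD=\Theta(n)$ and $\CS=O(\log n)$. The corollary also applies when $r$ is a large constant and $n$ grows. Since \eqref{eq:shs-up} bounds every exact-repair code, $c_3R/\Lambda$ is also a lower bound on the gain of functional repair over exact repair in the range of the corollary.

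For small $k$ we can find $\CD$ exactly. Write $k-1=ad+b$ with integers $a\geq0$ and $0\leq b<d$, and let
\begin{align*}
T=(k-1-a)\,\ab+\min(\alpha,(d-b)\beta).
\end{align*}

\begin{proposition}\label{prop:exact}
If $k\leq r+2$, then $\CD\leq T$. If $d\geq2$, $n-1-r\geq\varepsilon n$, and $k\leq\kappa\ln(n/4)$, then one DHS scheme has $C_A\geq T$ for all $(\alpha,\beta)$. When all these conditions hold, the optimal tradeoff is therefore $\mathcal M\leq T$.
\end{proposition}

For Question~2, we recall the two implications of \cite[Proposition~3]{aw}:
\begin{align}
k\leq\lceil(n-r)/m\rceil&\ \Longrightarrow\ \text{indifference},\label{eq:aw1}\\
\min(d+1,k)>\lceil n/m\rceil&\ \Longrightarrow\ \text{SHS beats BHS}.\label{eq:aw2}
\end{align}
The next proposition decides every tuple that they leave undecided.

\begin{proposition}\label{prop:test}
A tuple $(n,k,d,r)$ is indifferent to helper selection if and only if at least one of the following holds:
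\begin{enumerate}
\item[(i)] $d=n-1-r$;
\item[(ii)] $d\geq2$ and $k\leq\left\lceil\frac{n-r}{n-d-r}\right\rceil$;
\item[(iii)] $d=1$ and $k\leq\left\lceil\frac{n}{\lfloor n/(r+2)\rfloor}\right\rceil$.
\end{enumerate}
If $d=1$ and the tuple is not indifferent, then SHS beats BHS.
\end{proposition}

\begin{proposition}\label{prop:family}
Let $\chi\geq2$, $m\geq2$, and $r\geq1$ be integers, and let
\begin{align}
(n,k,d)=(\chi m+r,\ \chi+1,\ (\chi-1)m).\label{eq:family}
\end{align}
Then DHS beats BHS, and SHS does not.
\end{proposition}

For $r=1$ and $\chi=m=2$, this is the example $(5,3,2,1)$ of \cite{aw}. The choices $(\chi,m)=(2,3),(2,4),(3,2),(2,5)$ give $(7,3,3,1)$, $(9,3,4,1)$, $(7,4,4,1)$, and $(11,3,5,1)$, the four exceptions in \cite[Corollary~1]{aw}.

\begin{corollary}\label{cor:r1}
Let $r=1$. Then DHS beats BHS while SHS does not if and only if $(n,k,d)=(5,4,2)$ or $(n,k,d)$ has the form \eqref{eq:family} with $\chi,m\geq2$.
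\end{corollary}
\begin{IEEEproof}
These tuples have the stated property by Proposition~\ref{prop:family} and, for $(5,4,2,1)$, by \cite[Propositions~1 and~2]{aw}.

Conversely, suppose that a tuple with $r=1$ has the property, and let $\chi=\lceil(n-1)/m\rceil=1+\lceil d/m\rceil$. Proposition~\ref{prop:test} gives $d\geq2$, $m\geq2$, and $k>\chi$. Thus $2\leq\chi\leq d$, and \eqref{eq:aw2} yields
\begin{align*}
\chi<\min(d+1,k)\leq\lceil n/m\rceil.
\end{align*}
This forces $n=\chi m+1$, $d=(\chi-1)m$, and $\min(d+1,k)=\chi+1$. If $k=\chi+1$, we have \eqref{eq:family}. Otherwise $(\chi-1)m=d=\chi$, so $\chi=m=2$, $n=5$, and $k=4$.
\end{IEEEproof}

\section{The Loss of Stationary Helper Selection Is Unbounded}\label{sec:gap}

\subsection{Proof of Proposition~\ref{prop:shs}: The Converse}
Fix an SHS scheme $A$. For $B\subseteq[n]$, let $\cl(B)$ be the smallest superset of $B$ that contains an index whenever it contains one of the helper sets of that index.

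Suppose that $\cl(B)=[n]$. Order $[n]\setminus B$ so that each index has a helper set made up of members of $B$ and earlier indices. Fail the nodes of $B$ once each. Then fail the other nodes in this order, each time with the unavailable set that produces the chosen helper set. Let $W$ be the resulting $n$ newcomers. Those with an index outside $B$ have all their helpers in $W$, so Lemma~\ref{lem:cut}(b) gives $C_A\leq|B|\ab$. Thus \eqref{eq:shs-up} follows from the next lemma.

\begin{lemma}\label{lem:seed}
If $d\geq2$, there is a set $B$ with $\cl(B)=[n]$ and $|B|\leq14\Lambda n/R$.
\end{lemma}
\begin{IEEEproof}
Let $u=\lceil(r+1)/d\rceil$. Each index has $u$ pairwise disjoint helper sets. Indeed, fewer than $u$ helper sets cover at most $r$ indices, and declaring these unavailable produces another one. In each of the $u$ sets, call one member the \emph{head} and the other $d-1$ members the \emph{tail}.

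We will find $B$ with
\begin{align}
|B|\leq(7\ln u+5)\,n\,u^{-1/(d-1)}.\label{eq:seed}
\end{align}
This suffices because $(r+1)/d\leq u\leq r+1$ and $d^{1/(d-1)}\leq2$. For $u=1$, take $B=[n]$. Assume now that $u\geq2$, and set $p=(2/u)^{1/(d-1)}$.

We maintain a set $Q\subseteq[n]$ and a partition of $[n]$ into classes. Each class $X$ has a root $z_X\in X$ with
\begin{align}
X\subseteq\cl(Q\cup\{z_X\}).\label{eq:inv}
\end{align}
Initially $Q$ is empty and the classes are singletons. A class is \emph{small} if it has at most $u/2$ members. One round consists of three steps.

{\bf Step 1:} Add each index to $Q$ independently with probability $p$.

{\bf Step 2:} For each small class $X$, check whether one of the $u$ helper sets of $z_X$ has its tail in $Q$ and its head in another class $Y$. If so, choose one such set and draw an arrow $X\to Y$.

{\bf Step 3:} Delete one arrow from each directed cycle. The remaining arrows form trees, each directed toward one terminal class. Merge each tree into a single class, and give it the root of its terminal class.

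An arrow $X\to Y$ means that $z_X\in\cl(Q\cup Y)$, and hence that $X\subseteq\cl(Q\cup\{z_Y\})$. Following the arrows shows that \eqref{eq:inv} is preserved.

Suppose that a round starts with $\sigma$ small classes. For a small class $X$, at least $u/2$ of the heads of $z_X$ lie outside $X$. The corresponding tails are disjoint, and each is selected entirely in Step~1 with probability $2/u$. So $X$ sends an arrow with probability at least $1-(1-2/u)^{u/2}>1/2$. The directed cycles are disjoint and have length at least two, so at least half of the arrows survive Step~3. The expected number of surviving arrows is therefore at least $\sigma/4$. Each small class after the round contains a terminal class, which was small and sent no surviving arrow. Hence the expected number of small classes after the round is at most $3\sigma/4$.

Run $L=\lceil3.5\ln u\rceil$ rounds, so that $(3/4)^L\leq1/u$. Let $B$ consist of $Q$ and all the roots. By \eqref{eq:inv}, $\cl(B)=[n]$. At most $2n/u$ classes are not small, so
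\begin{align*}
\mathbb E|B|\leq Lpn+\frac nu+\frac{2n}{u}\leq(7\ln u+5)\,n\,u^{-1/(d-1)}.
\end{align*}
Some outcome therefore satisfies \eqref{eq:seed}.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:shs}: The Achievability}
Let $\theta=\varepsilon/32$ and $j=\lfloor\theta n/R\rfloor\leq k$. We prove \eqref{eq:shs-low} with $c_1=\theta/(2d\ln(2/\theta))$. If $j=0$, it follows from \eqref{eq:trivial}. Otherwise $p=j/n$ satisfies $\theta/(2R)\leq p\leq\theta/R$.

Independently for each $i\in[n]$, choose a uniformly random list of $r+1$ disjoint $d$-subsets of $[n]\setminus\{i\}$. This is possible because $d(r+1)<n$. Let $D(i,U)$ be the first set in the list that avoids $U$. For $S\subseteq[n]$ with $|S|=j$ and for $i\in S$, let $z_S(i)$ be the minimum of $d-|D\cap S|$ over the sets $D$ in the list of $i$. Put $z(S)=\sum_{i\in S}z_S(i)$. Apply Lemma~\ref{lem:first} with the indices as labels. Together with Lemma~\ref{lem:cut}(a) and \eqref{eq:chord}, it gives
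\begin{align}
C_A\geq\frac{\ab}{d}\,\min_{|S|=j}z(S).\label{eq:zS}
\end{align}

A single set $D$ in the list satisfies $|D\cap S|=y$ with probability at most $\binom dyp^y$. Therefore
\begin{align*}
\mathbb E\,p^{z_S(i)}&\leq(r+1)\sum_{y=0}^d\binom dyp^yp^{d-y}\\
&=(r+1)(2p)^d\leq2^d\theta^{d-1}p\leq p/8.
\end{align*}
The lists are independent, and $\binom nj\leq(e/p)^j$. Hence
\begin{align*}
\mathbb E\sum_{|S|=j}p^{z(S)}\leq(e/8)^j\leq e^{-j}.
\end{align*}
For some choice of the lists, every $S$ thus has $z(S)\geq j/\ln(1/p)$. Since $j\geq\theta n/(2R)$ and $\ln(1/p)\leq\Lambda\ln(2/\theta)$, inequality \eqref{eq:zS} gives \eqref{eq:shs-low}.

\subsection{Proof of Proposition~\ref{prop:dhs}}\label{subsec:dhs}
The scheme places the $n$ active nodes on a fixed sparse graph with $2n$ vertices. Set
\begin{align*}
\Delta=\frac{2(d+4)}{\varepsilon},\qquad\kappa=\frac1{\ln(3\Delta)},
\end{align*}
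and define $\delta$ by $3e(e\Delta/2)^{1+\eta}\delta^\eta=1/5$. Then $\delta\leq\delta^\eta<2/(e\Delta)$. If $n<\Delta$, then $\delta n<1$ and \eqref{eq:dhs-low} is trivial. For larger $n$ we use the following graph, which is obtained by the usual deletion method of Erd\H{o}s \cite{erdos}.

\begin{lemma}\label{lem:template}
For $n\geq\Delta$ there is a graph $H$ on $2n$ vertices with the following properties.
\begin{enumerate}
\item[(a)] If $X$ and $Y$ are disjoint vertex sets with $|X|\geq\varepsilon n$ and $|Y|\geq n$, then some vertex of $Y$ has at least $d$ neighbors in $X$.
\item[(b)] Any $j\leq\delta n$ vertices span at most $(1+\eta)j$ edges.
\item[(c)] There is no cycle of length at most $\kappa\ln(n/4)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take $3n$ vertices and join each pair independently with probability $p=\Delta/n$.

For (a), fix $X$ and $Y$. The number $Z$ of neighbors in $X$ of a vertex of $Y$ satisfies
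\begin{align*}
\Pr(Z<d)\leq2^d\,\mathbb E\,2^{-Z}\leq2^de^{-\varepsilon\Delta/2}\leq e^{-4}.
\end{align*}
These events are independent for the vertices of $Y$. There are at most $3^{3n}$ pairs $(X,Y)$, so (a) fails with probability at most $(27e^{-4})^n<2^{-n}$.

For (b), let $1\leq j\leq\delta n$ and $h=\lceil(1+\eta)j\rceil$. The probability that some $j$ vertices span at least $h$ edges is at most
\begin{align*}
\binom{3n}{j}\Big(\frac{ej^2p}{2h}\Big)^{h}
\leq\Big(\frac{3en}{j}\Big)^j\Big(\frac{e\Delta j}{2n}\Big)^{(1+\eta)j}\leq5^{-j}.
\end{align*}
Summing over $j$, (b) fails with probability at most $1/4$.

For (c), the expected number of cycles of length at most $g=\kappa\ln(n/4)$ is at most
\begin{align*}
\sum_{3\leq\ell\leq g}\frac{(3\Delta)^\ell}{2\ell}\leq(3\Delta)^g=\frac n4.
\end{align*}
There are thus more than $n$ such cycles with probability at most $1/4$.

So some outcome satisfies (a) and (b) and has at most $n$ short cycles. Delete exactly $n$ vertices, including one from each short cycle. Properties (a) and (b) are preserved.
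\end{IEEEproof}

{\bf The vacant-label scheme.} Every node is labeled by a vertex of $H$, and the initial nodes get distinct labels. Suppose that $F$ fails and $U$ is unavailable. Let $X$ be the set of labels of the available nodes, so that $|X|\geq n-1-r\geq\varepsilon n$. Let $Y$ be the set of the $n+1$ labels that no surviving node holds. By Lemma~\ref{lem:template}(a), some $\ell\in Y$ has $d$ neighbors in $X$. The newcomer takes the label $\ell$, and its helpers are the holders of $d$ of these neighbors.

With ties broken in a fixed order, this is a DHS scheme. It does not depend on $k$, $\alpha$, or $\beta$. Active nodes always have distinct labels, and the label of a newcomer is adjacent in $H$ to the label of each of its helpers.

{\bf Analysis.} Let $W$ be admissible and $j\leq k$. Take $x_1,\dots,x_j$ from Lemma~\ref{lem:first}, let $S=\{\ell_1,\dots,\ell_j\}$, and write $y_i=y_W(x_i)$. Then $y_i$ is at most the number of neighbors of $\ell_i$ among $\ell_1,\dots,\ell_{i-1}$. If $E_H(S)$ denotes the number of edges spanned by $S$, we obtain
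\begin{align}
\val(W)\geq\sum_{i=1}^j\phi(y_i),\qquad\sum_{i=1}^jy_i\leq E_H(S).\label{eq:edges}
\end{align}
Choose $j=\min(k,\lfloor\delta n\rfloor)$. By \eqref{eq:chord} and Lemma~\ref{lem:template}(b), $\val(W)\geq(j-(1+\eta)j/d)\ab$. Lemma~\ref{lem:cut}(a) now gives \eqref{eq:dhs-low}.

For the last assertion, take $\eta=1/2$ and $c_2=\delta/8$. If $\delta n\geq1$, then $\min(k,\lfloor\delta n\rfloor)\geq\delta k/2$ and $1-3/(2d)\geq1/4$, so \eqref{eq:dhs-low} gives $\CD\geq c_2k\ab$. If $\delta n<1$, this bound follows from \eqref{eq:trivial}. The upper bound is also part of \eqref{eq:trivial}.

\subsection{Proof of Proposition~\ref{prop:exact}}
{\bf Achievability.} The hypothesis $1\leq k\leq\kappa\ln(n/4)$ implies $n\geq\Delta$, so the vacant-label scheme exists, say with $\eta=1/2$. Apply \eqref{eq:edges} with $j=k$. By Lemma~\ref{lem:template}(c), $S$ spans a forest, so $\sum_iy_i\leq k-1$.

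Two operations do not increase $\sum_i\phi(y_i)$. First, since $\phi$ is nonincreasing, we may raise entries within $\{0,\dots,d\}$ until their sum is $k-1$. Second, since $\phi$ is concave, we may replace two entries $0<y\leq y'<d$ by $y-1$ and $y'+1$. Repeating the second operation ends with $a$ entries equal to $d$, one entry equal to $b$, and $k-1-a$ further entries equal to $0$. For this vector the sum is $T$. Hence $C_A\geq T$.

{\bf Converse.} For $k=1$ the claim is \eqref{eq:trivial}. Let $2\leq k\leq r+2$, fix any scheme, and first fail every node once. A \emph{star} consists of an active node, called its center, together with its $d$ helpers, provided that all of them are still active. We maintain a partition of the active nodes into blocks. Each block is a singleton or the union of a connected collection of stars, where two stars are adjacent if they intersect. Initially all blocks are singletons.

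Suppose that every block has fewer than $k$ nodes. Take a smallest block $X$, fail one of its nodes, and make its other nodes unavailable. This is allowed because $|X|-1\leq k-2\leq r$. Merge the newcomer with all blocks that contain one of its helpers, and split the rest of $X$ into singletons. The merged block is strictly larger than every block that was changed, including $X$. So the list of block sizes, in decreasing order, increases lexicographically. After finitely many steps, some block has at least $k$ nodes.

Order the stars $\Sigma_1,\Sigma_2,\dots$ of this block so that each one after the first meets an earlier one. Let $w$ be the least integer with $|\Sigma_1\cup\dots\cup\Sigma_w|\geq k$. Let $V=\Sigma_1\cup\dots\cup\Sigma_{w-1}$, or, if $w=1$, let $V$ consist of the center of $\Sigma_1$. Then $V$ meets $\Sigma_w$, $|V|<k$, and $|V|\leq1+(w-1)d$. Extend $V$ to a set $W$ of exactly $k$ nodes by adding nodes of $\Sigma_w$, beginning with its center if that is not in $V$.

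The first $w-1$ centers have $y_W=d$, and the last has $y_W\geq k-|V|$. These $w$ values add up to at least $k-1=ad+b$. Thus $W$ has $a$ nodes with $y_W=d$ and another node with $y_W\geq b$. It follows that $\val(W)\leq T$, and Lemma~\ref{lem:cut}(b) completes the proof.

\section{Which Parameters Are Indifferent to Helper Selection?}\label{sec:test}

\subsection{Proof of Proposition~\ref{prop:test} for $m=1$ or $d\geq2$}
If $m=1$, which is condition (i), then any $d$ helpers can be forced by making the other $r$ survivors unavailable. Every scheme then produces all the IFGs of BHS, so the tuple is indifferent. Condition (ii) implies indifference by \eqref{eq:aw1}.

It remains to show that DHS beats BHS when $d\geq2$, $m\geq2$, and $k>\chi$, where
\begin{align*}
\chi=\Big\lceil\frac{n-r}{m}\Big\rceil=1+\Big\lceil\frac dm\Big\rceil\leq d.
\end{align*}
The families of \cite{aw,awpart1} are fixed classes of nodes whose members never help one another. We keep this rule but let each newcomer choose its class. As with the clique-avoiding scheme of \cite{aw}, the aim is to prevent large sets in which every node has helped all the younger ones.

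{\bf The recoloring scheme.} Every node has one of $\chi$ colors, assigned arbitrarily to the initial nodes. At each repair, consider the $d+m-1$ available nodes of smallest index. Since $d+m-1<\chi m$, some color occurs at most $m-1$ times among them. The newcomer takes this color and chooses $d$ helpers of other colors.

{\bf Analysis.} Let $\alpha=d$ and $\beta=1$. Let $W$ be admissible, and let $x_1,\dots,x_k$ be its $k$ oldest nodes in order of age. Then $y_W(x_i)\leq\min(d,i-1)$ for all $i$. Two of $x_1,\dots,x_{\chi+1}$ have the same color, and neither is a helper of the other. The younger of the two, say $x_j$, has $y_W(x_j)\leq j-2$, where $j\leq\chi+1\leq d+1$. Therefore
\begin{align*}
\val(W)\geq1+\sum_{i=1}^k(d-i+1)^+=\CB+1.
\end{align*}
By Lemma~\ref{lem:cut}(a), DHS beats BHS.

\subsection{Proof of Proposition~\ref{prop:test} for $d=1$}
Here $\CB=\ab$. Let $g=\lfloor n/(r+2)\rfloor\geq1$. Condition (i) gives $g=1$ and so implies (iii). We must therefore show that indifference is equivalent to $k\leq\lceil n/g\rceil$.

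Suppose that $k>\lceil n/g\rceil$. We extend the grouping used for $r=1$ in \cite[Appendix~B]{aw}. Split $[n]$ into $g$ groups of sizes $\lfloor n/g\rfloor$ or $\lceil n/g\rceil$. Each group has at least $r+2$ members, so a newcomer can always use the first available member of its own group. This is an SHS scheme. An admissible set $W$ meets at least two groups, and its oldest node in each group has no helper in $W$. Thus $C_A\geq2\ab$, and SHS beats BHS.

Suppose that $k\leq\lceil n/g\rceil$, and fix any scheme. Fail every node once, and give the $n$ active nodes distinct colors. From then on, let every newcomer inherit the color of its helper. If a color is held by at least one and at most $r+1$ active nodes, fail these nodes one at a time, each time making the remaining ones unavailable. The color then disappears permanently. Repeat until every remaining color is held by at least $r+2$ active nodes.

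At most $g$ colors remain, so one of them is held by at least $\lceil n/g\rceil\geq k$ active nodes. Let $W$ consist of all nodes, active or failed, that have this color. Every node of $W$ except the oldest has its helper in $W$. By Lemma~\ref{lem:cut}(b), $C_A\leq\ab=\CB$.

\subsection{Proof of Proposition~\ref{prop:family}}
We have $d\geq2$, $m\geq2$, and $(n-r)/m=\chi<k$. So DHS beats BHS by Proposition~\ref{prop:test}.

Fix an SHS scheme $A$. Call distinct indices $x_1,\dots,x_{\chi+1}$ a \emph{chain} if, for every $i\leq\chi$, some helper set of $x_i$ contains $x_{i+1},\dots,x_{\chi+1}$. Given a chain, fail $x_{\chi+1},\dots,x_1$ in this order, with the unavailable sets that produce these helper sets. The $k$ newcomers form a set $W$ with $\val(W)=\sum_{i=0}^{\chi}\phi(i)=\CB$. By Lemma~\ref{lem:cut}(b), it suffices to prove that a chain exists.

Call a set $X$ of $m$ indices a \emph{family} if no helper set of a member of $X$ meets $X$. We need two facts.

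\emph{Fact 1: If $x\notin Y$ and $|Y|\leq\chi m-1$, then some helper set of $x$ contains all but at most $m-1$ members of $Y$.} Indeed, choose $U$ of size $r$ outside $Y\cup\{x\}$. Only $m-1$ of the available nodes are skipped.

\emph{Fact 2: If $x$ belongs to a family $X$, then every set of at most $d$ indices outside $X$ lies in a helper set of $x$.} Indeed, extend the set to a $d$-set $Z$ outside $X$. The set $U=[n]\setminus(X\cup Z)$ has size $r$. Since $D(x,U)$ avoids $X$, it equals $Z$.

Assume that there is no chain. We show that any disjoint families $X_1,\dots,X_j$ with $0\leq j<\chi$ can be extended by one more. Pick $x_i\in X_i$ for $i\leq j$, and pick a set $Y_j$ of $(\chi-j)m$ indices outside these families. For $i=j+1,\dots,\chi-1$ in turn, pick $x_i\in Y_{i-1}$. By Fact~1, there is a set $Y_i\subseteq Y_{i-1}\setminus\{x_i\}$ of size $(\chi-i)m$ that lies in a helper set of $x_i$.

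The last set $Y_{\chi-1}$ has size $m$. If it is not a family, it contains indices $x_\chi$ and $x_{\chi+1}$ such that $x_{\chi+1}$ lies in a helper set of $x_\chi$. Then $x_1,\dots,x_{\chi+1}$ is a chain: the condition holds for $i>j$ by construction, and for $i\leq j$ by Fact~2 and $\chi\leq d$. So $Y_{\chi-1}$ is a family, disjoint from the previous ones.

By induction, there are disjoint families $X_1,\dots,X_\chi$. Since $r\geq1$, some index $x_{\chi+1}$ lies outside all of them. Pick $x_i\in X_i$ for each $i\leq\chi$. By Fact~2, $x_1,\dots,x_{\chi+1}$ is a chain. This contradiction completes the proof.

\section{Conclusion}\label{sec:conclusion}
For fixed $d\geq2$, with $k$ and the number of available nodes proportional to $n$, dynamic helper selection keeps the rate bounded away from zero, while the rate of stationary selection vanishes as $r$ grows. We have also determined all tuples $(n,k,d,r)$ that are indifferent to helper selection.

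Three questions remain. The two bounds in Proposition~\ref{prop:shs} differ by a factor of order $\Lambda^2$. For $r\geq2$, we do not have the full list of tuples for which SHS beats BHS. Finally, the graph $H$ and the codes in Appendix~\ref{app:code} come from existence arguments, and explicit versions with good constants and small fields would be needed in practice.

\appendices
\section{Linear Codes That Attain the Min-Cut}\label{app:code}
The following argument is that of Wu \cite{wu} for BHS, which was adapted to certain family schemes in \cite{awcodes}. We phrase it in terms of flows so that it applies to the schemes of this paper.

\begin{lemma}
Let $A$ be a DHS scheme, and let $\alpha$, $\beta$, and $\mathcal M\leq C_A$ be positive integers. For every prime power $q>2\alpha(\alpha+1)^n$, a linear code over $\mathrm{GF}(q)$ that uses $A$ protects $\mathcal M$ packets through any number of repairs.
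\end{lemma}
\begin{IEEEproof}
Call $h\in\{0,\dots,\alpha\}^n$ \emph{routable} if $\sum_ih_i=\mathcal M$ and the current IFG has an integral flow from $s$ that delivers exactly $h_i$ units to the output vertex of active node $i$, for every $i$. Each node stores an ordered list of $\alpha$ coding vectors in $\mathrm{GF}(q)^{\mathcal M}$. We maintain the following invariant: for every routable $h$, the first $h_i$ vectors of node $i$, taken over all $i$, form a basis. Initially it holds for $n\alpha$ distinct Vandermonde vectors.

Suppose that node $F$ is repaired. Treat the coefficients used by the helpers and by the newcomer as variables. For each $h$ that is routable in the new IFG, the determinant of the selected vectors is a polynomial of degree at most $2\alpha$. We claim that it is nonzero.

Take a flow for $h$. Let $b_i\leq\beta$ be its value on the edge from helper $i$ to the newcomer, with $b_i=0$ for the other nodes. Then $\sum_ib_i=h_F$. Removing the newcomer shows that the vector $h'$ with $h'_F=0$ and $h'_i=h_i+b_i$ for $i\neq F$ was routable before the repair. Let helper $i$ send its vectors numbered $h_i+1,\dots,h_i+b_i$, and let the newcomer list these first. The selected vectors are then the basis belonging to $h'$, which proves the claim.

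The product of all these determinants is a nonzero polynomial of degree less than $q$. It is therefore nonzero at some point over $\mathrm{GF}(q)$, and this choice of coefficients preserves the invariant.

Finally, since $\mathcal M\leq C_A$, the max-flow min-cut theorem gives a routable vector supported on any $k$ given active nodes. These nodes hold a basis and can recover the file.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{aw} I.~Ahmad and C.-C. Wang, ``Locally repairable regenerating codes: Node unavailability and the insufficiency of stationary local repair,'' arXiv:1505.05124.
\bibitem{awpart1} I.~Ahmad and C.-C. Wang, ``When can helper node selection improve regenerating codes? Part I: Graph-based analysis,'' arXiv:1604.08231.
\bibitem{awcodes} I.~Ahmad and C.-C. Wang, ``Locally repairable regenerating code constructions,'' arXiv:1605.00020.
\bibitem{bgt} A.~Bhattacharyya, S.~Gopi, and A.~Tal, ``Lower bounds for 2-query LCCs over large alphabet,'' arXiv:1611.06980.
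\bibitem{cfkr} A.~Coja-Oghlan, U.~Feige, M.~Krivelevich, and D.~Reichman, ``Contagious sets in expanders,'' arXiv:1306.2465.
\bibitem{dimakis} A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, pp.~4539--4551, 2010.
\bibitem{erdos} P.~Erd\H{o}s, ``Graph theory and probability,'' \emph{Canad. J. Math.}, vol.~11, pp.~34--38, 1959.
\bibitem{gopalan} P.~Gopalan, C.~Huang, H.~Simitci, and S.~Yekhanin, ``On the locality of codeword symbols,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~11, pp.~6925--6934, 2012.
\bibitem{hollmann} H.~D.~L. Hollmann, ``On the minimum storage overhead of distributed storage codes with a given repair locality,'' in \emph{Proc. IEEE ISIT}, 2014, pp.~1041--1045.
\bibitem{is} E.~Iceland and A.~Samorodnitsky, ``On coset leader graphs of structured linear codes,'' \emph{Discrete Comput. Geom.}, vol.~63, 2020.
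\bibitem{kt} J.~Katz and L.~Trevisan, ``On the efficiency of local decoding procedures for error-correcting codes,'' in \emph{Proc. ACM STOC}, 2000, pp.~80--86.
\bibitem{tbf} I.~Tamo, A.~Barg, and A.~Frolov, ``Bounds on the parameters of locally recoverable codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, pp.~3070--3083, 2016.
\bibitem{wu} Y.~Wu, ``Existence and construction of capacity-achieving network codes for distributed storage,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~28, no.~2, pp.~277--288, 2010.
\end{thebibliography}

\end{document}
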